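\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\spd}{\operatorname{spd}}
\newcommand{\spn}{\operatorname{spn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\vskip0.1in\noindent\textbf{#1}\ }
\newcommand{\done}{\ \ $\blacksquare$}

\begin{document}

\begin{center}
{\Large\textbf{Sharp upper bounds for planar moment determinants of large order, with applications to spreads and spans}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.3in
\noindent\textbf{Abstract.} Let $\mu$ be a probability measure in the complex plane whose support has diameter $d>0$, and let $M$ be the odd one of the numbers $N$, $N+1$. We prove that, for all sufficiently large $N$, the $N\times N$ determinant of the moments $\int\bar z^iz^j\,d\mu$ is at most $\bigl(d/(2\cos\frac{\pi}{2M})\bigr)^{N(N-1)}$. Equality holds only for the uniform distribution on the vertices of a regular $M$-gon. For $N=2,3$ the same statement follows from Jung's theorem. The finitely many orders in between are left open. For the orders covered we obtain best possible lower bounds for the spread of a normal matrix. For the odd ones we also obtain such bounds for the spread of an arbitrary matrix and for the span of a complex polynomial.

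\vskip0.2in
\noindent\textbf{AMS classification}\quad 15A42, 30C10, 52A40, 60E15

\section{Introduction}

The moment determinant of order $N$ of a compactly supported probability measure $\mu$ on $\mathbb C$ is
\begin{equation}
D_N(\mu)=\det\Bigl(\int \bar z^{\,i}z^j\,d\mu\Bigr)_{i,j=0}^{N-1}.
\end{equation}
It is also the Gram determinant in $L^2(\mu)$ of any monic polynomials of degrees $0,\dots,N-1$. So it is unchanged by rigid motions, and a dilation by $t$ multiplies it by $t^{N(N-1)}$. We denote by $d$ the diameter of the support of $\mu$.

For a measure on the real line with central moments $\mu_r$, we have $D_2=\mu_2$, and Popoviciu's inequality reads $D_2\le d^2/4$. Sharma, Kumar, Saini and Kapoor \cite{SKSK} proved that
\begin{equation}\label{source}
D_3=\mu_2\mu_4-\mu_2^3-\mu_3^2\le \frac{d^6}{432}.
\end{equation}
From this they derived lower bounds for the spread $\spd(A)=\max|\lambda_i-\lambda_j|$ of a Hermitian matrix and for the span of a polynomial with real zeros. The maximum of $D_N$ on an interval is known for every $N$; see Schoenberg \cite{Sch}.

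Spread and span make sense equally for complex eigenvalues and zeros, and we ask what replaces (\ref{source}) there. The difficulty is that the diameter no longer determines a set on which to maximize. Every convex body of constant width $d$ competes. By Jung's theorem \cite{Jung} the support lies in a disc of radius $d/\sqrt3$, and Hadamard's inequality gives
\begin{equation}\label{jung}
D_N(\mu)\le \bigl(d/\sqrt3\bigr)^{N(N-1)}.
\end{equation}
For the use of the case $N=2$ with normal matrices, see Bhatia and Sharma \cite{BS}. For large $N$, Pommerenke's method of Faber polynomials \cite{Pom} gives the better estimate
\begin{equation}\label{faber}
D_N(\mu)\le 4^{N-1}(d/2)^{N(N-1)}.
\end{equation}

The closest earlier work concerns the case in which $\mu$ is uniform on exactly $N$ points. Then $D_N=N^{-N}\prod_{i<j}|z_i-z_j|^2$, and the maximization is a problem of Erd\H{o}s, Herzog and Piranian \cite{EHP}. Danzer and Pommerenke \cite{DP} showed that the regular $N$-gon is not optimal for even $N\ge4$. For odd $N$ it has long been the conjectured optimum; see \cite{CDDHT}. We recall an announcement, in 2026, of a solution of this $N$-point problem for large $N$. We have not checked it and do not use it, and we claim no priority for that special case (Corollary 4.2). The $N$-point problem does not settle ours. Bounding the integrand by its maximum in Heine's formula
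\[
D_N(\mu)=\frac1{N!}\int\prod_{i<j}|z_i-z_j|^2\,d\mu(z_1)\cdots d\mu(z_N)
\]
loses a factor of order $N^N/N!$. Moreover, for large even $N$ the extremal measure turns out to have $N+1$ atoms.

Our main result (Theorem 2.1) determines the maximum of $D_N$ over all measures of given diameter, and all the maximizers, for every sufficiently large $N$ of either parity. It replaces $4^{N-1}$ in (\ref{faber}) by the exact factor, which tends to $e^{\pi^2/8}=3.43\ldots$. We have not computed the threshold for $N$. A dual form is an analogue of Jung's theorem for polynomials of high degree (Corollary 2.7). For the same orders we bound the spread of a normal matrix by means of positive unital linear maps (Theorem 3.1), the spread of any matrix by means of traces (Theorem 3.2), and the span of a complex polynomial (Theorem 4.1). The last two bounds are sharp for the odd orders.

Several tools in the proof are classical: the optimality condition of Kiefer and Wolfowitz \cite{KW} (see \cite{BBLW} for the complex case), Faber polynomials as in \cite{Pom}, Gallagher's sampling inequality \cite{Gal}, and the kernel interpolation of Favard \cite{Fav} and of Akhiezer and Krein \cite{AK}. We apply the last of these to the support function of a body of constant width. The exponent $\pi^2/8$ is Favard's second constant.

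\section{Main results}

Throughout, $N\ge2$, $M$ is the odd one of $N$ and $N+1$, and
\[
R=\frac1{\cos(\pi/2M)}.
\]
Thus $R$ is the circumradius of the regular $M$-gon of diameter $2$.

\head{Theorem 2.1.} There is an absolute constant $N_0$ with the following property. Let $N\in\{2,3\}$ or $N\ge N_0$, and let $\mu$ be a probability measure on $\mathbb C$ whose support has diameter at most $2$. Then
\begin{equation}\label{main}
D_N(\mu)\le R^{N(N-1)}.
\end{equation}
Equality holds if and only if $\mu$ is uniform on the vertices of a regular $M$-gon of diameter $2$.

\vskip0.1in
For the regular $M$-gon centred at $0$, the powers $1,z,\dots,z^{N-1}$ are orthogonal, so equality holds. By weak compactness, $D_N$ attains its maximum among the measures in the theorem. In Lemmas 2.2--2.6, $N$ is large and \emph{$\mu$ is a maximizer}. In particular,
\begin{equation}\label{lower}
D_N(\mu)\ge R^{N(N-1)}\ge1.
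\end{equation}
We first show that $\mu$ lies within $O(1/N)$ of a circle. We then measure its deviation from the regular polygon by three quantities and show that they vanish.

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with an absolute constant $C$. We write $a=o(b)$ if $|a|\le\epsilon_Nb$, where $\epsilon_N\to0$ depends only on $N$. For a $2\pi$-periodic function $F$, the numbers $\hat F_m$ are its Fourier coefficients and $\|F\|^2=\sum|\hat F_m|^2$.

The support of $\mu$ lies in a convex body $K$ of constant width $2$. Such a body has diameter $2$ and perimeter $2\pi$; see \cite{BF}. Its support function $h$ satisfies $h(t)+h(t+\pi)=2$ and $h''+h\ge0$ in the sense of distributions. We choose the origin so that $\hat h_{\pm1}=0$. Then
\begin{equation}
u=h''+h-1\quad\text{satisfies}\quad |u|\le1,\quad u(t+\pi)=-u(t),\quad \hat u_{\pm1}=0.
\end{equation}

We shall often use the following form of Gallagher's inequality. If a measure $\sigma$ on the circle gives mass $O(1/N)$ to every arc of length $1/N$, then for fixed $a>0$,
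\begin{equation}\label{gal}
\int\sup_{|t-\theta|\le a/N}|F(t)|^2\,d\sigma(\theta)\lesssim\|F\|^2+N^{-2}\|F'\|^2 .
\end{equation}
To see this, integrate $\sup_J|F|^2\le 2|J|^{-1}\int_J|F|^2+2|J|\int_J|F'|^2$ over the centre $\theta$ of the interval $J$. For a trigonometric polynomial of degree at most $N$, the right side of (\ref{gal}) is $O(\|F\|^2)$.

\head{Lemma 2.2.} The measure $\mu$ is carried by $\partial K$ and gives mass $O(1/N)$ to every disc of radius $1/N$. Also $\|h'\|\lesssim1/N$.

\head{Proof.} Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials of $\mu$, and put $k(z,z')=\sum p_j(z)\overline{p_j(z')}$. For $z\in K$, the derivative of $\log D_N((1-t)\mu+t\delta_z)$ at $t=0$ is $k(z,z)-N$. Hence
\begin{equation}\label{kw}
k(z,z)\le N\qquad(z\in K).
\end{equation}
Since $\int k(z,z)\,d\mu=N$, equality holds on the support of $\mu$. The function $k(z,z)$ is strictly subharmonic, so the support lies in $\partial K$.

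Let
\[
\psi(w)=c\Bigl(w+b_0+\sum_{m\ge1}b_mw^{-m}\Bigr),\qquad c>0,
\]
map $|w|>1$ conformally onto the complement of $K$. It extends to a homeomorphism of the boundaries, and $|\psi'|$ has mean $1$ on the unit circle. Therefore
\[
\varepsilon^2:=\|(\psi'/c)^{1/2}-1\|^2=1/c-1 .
\]
Convexity of $K$ means that $\operatorname{Re}(1+w\psi''/\psi')>0$; see \cite{PomBook}. By the Herglotz formula, $\log(\psi'/c)=2\int\log(1-e^{it}/w)\,d\kappa(t)$ for a probability measure $\kappa$. So $|\psi'/c|\le4$ and $|\arg\psi'|<\pi$, and
\begin{equation}\label{bm}
\sum m^2|b_m|^2=\|\psi'/c-1\|^2\le9\varepsilon^2 .
\end{equation}
The Faber polynomials $F_j(z)=c^{-j}z^j+\cdots$ are defined by
\[
\frac{\omega\psi'(\omega)}{\psi(\omega)-z}=\sum_{j\ge0}F_j(z)\omega^{-j}\qquad(z\in K,\ |\omega|>1).
\]
The left side has positive real part, again by convexity, so $|F_j|\le2$ on $K$. Hadamard's inequality and (\ref{lower}) give $1\le4^{N-1}c^{N(N-1)}$. Thus $\varepsilon^2\lesssim1/N$. We shall improve this to $\varepsilon\lesssim 1/N$.

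For any $\varrho>1$, the function $\beta(t)=\arg\psi'(\varrho e^{it})$ satisfies $\beta'\ge-1$. It also satisfies $\|\beta\|\le\pi\varepsilon$, because $|\sin(\beta/2)|\le|(\psi'/c)^{1/2}-1|$. If $|\beta|=\delta$ at some point, then $|\beta|\ge\delta/2$ on an interval of length $\delta/2$. Hence $|\arg\psi'|\lesssim\varepsilon^{2/3}\lesssim N^{-1/3}$ everywhere. The Schwarz integral formula now gives $\log(\psi'/c)=O(N^{-1/3}\log N)$ for $|w|\ge1+N^{-2}$.

From here on let $\varrho=1+1/N$. Integrating $\psi'/c-1$ along a radius and then along an arc of $|\omega|=\varrho$, we get
\begin{equation}\label{Q}
Q(\omega,w):=\frac{\psi(\omega)-\psi(w)}{c(\omega-w)}=1+o(1)\qquad(|w|=1,\ |\omega|=\varrho).
\end{equation}
So the image of $|\omega|=\varrho$ is at distance at least $1/(2N)$ from $K$.

Let $z_0$ be in the support of $\mu$, and put $p=k(\cdot,z_0)/N$. Then $p(z_0)=1$, $\int|p|^2d\mu=1/N$, and $|p|\le1$ on $K$ by (\ref{kw}). The maximum principle for $p(\psi(\omega))\omega^{-N}$ gives $|p|\le e$ on the image of $|\omega|=\varrho$. Cauchy's estimate then gives $|p'|\le2eN$ on $K$. Hence the disc of radius $1/(4eN)$ about $z_0$ has mass at most $4/N$. This proves the assertion on discs. Since $\psi$ is Lipschitz, (\ref{gal}) applies to the pullback $\sigma$ of $\mu$ under $\psi$.

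Put $e_j(w)=F_j(\psi(w))-w^j$. We have
\[
\sum_{j\ge1}e_j(w)\omega^{-j}=\frac{\omega\,\partial_\omega Q}{Q},\qquad
Q=1-\sum_{j\ge1}\omega^{-j}\sum_{m\ge j}b_mw^{j-1-m}.
\]
Apply Parseval's identity on $|\omega|=\varrho$, and then (\ref{Q}), (\ref{gal}) and (\ref{bm}):
\begin{align*}
\sum_{j<N}\int|e_j|^2d\sigma
&\lesssim\sum_{j\ge1}j^2\varrho^{-2j}\int\Bigl|\sum_{m\ge j}b_mw^{-m}\Bigr|^2d\sigma\\
&\lesssim\sum_{m\ge1}\min(m,N)^3\Bigl(1+\frac{m^2}{N^2}\Bigr)|b_m|^2\lesssim N\varepsilon^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the Gram matrix of $F_0,\dots,F_{N-1}$ has trace $N+O(N\varepsilon)$. For a positive definite matrix $H$ of order $N$ we have $\log\det H\le\tr H-N$. Therefore
\[
0\le\log D_N(\mu)\le-N(N-1)\log(1+\varepsilon^2)+O(N\varepsilon),
\]
and $\varepsilon\lesssim1/N$. Finally, the two usual formulas for the area of $K$ give
\[
1-\sum_{|m|\ge2}(m^2-1)|\hat h_m|^2=c^2\Bigl(1-\sum m|b_m|^2\Bigr)=1-O(N^{-2}).
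\]
Since $\hat h_{\pm1}=0$, it follows that $\|h'\|\lesssim1/N$.\done

\vskip0.1in
In particular, $\|h-1\|_\infty\lesssim1/N$ and $|h''|\le2$. We write the points of $\partial K$ as $z=re^{i\theta}$. Then $r=1+O(1/N)$, so (\ref{gal}) applies to the distribution of $\theta$ under $\mu$.

For the regular Reuleaux $M$-gon with a vertex on the positive axis, the function $u$ is
\[
u_0(t)=-\operatorname{sgn}\cos Mt .
\]
The intervals $I_l=[(l-\frac12)\frac\pi M,(l+\frac12)\frac\pi M]$, $|l|\le\frac{M-1}2$, tile $[-\frac\pi2,\frac\pi2]$. Let $d_l(\theta)$ be the mean of $|u(\theta+t)-u_0(t)|$ over $t\in I_l$.

\head{Lemma 2.3.} There is a real trigonometric polynomial $g$, with only odd frequencies $3\le|m|\le M-2$, such that $h\le R+g$ and
\begin{equation}\label{mult}
|\hat g_m|\lesssim\Bigl(1-\frac{|m|}M\Bigr)\frac{|\hat u_m|}{m^2}\qquad(3\le|m|\le M-2).
\end{equation}
For $re^{i\theta}\in\partial K$, the number $s=R+g(\theta)-r$ satisfies
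\begin{equation}\label{slack}
0\le s\lesssim N^{-4/3},\qquad g'(\theta)^2\lesssim s,\qquad \sum_l\frac{d_l(\theta)^2}{1+l^2}\lesssim N^2s .
\end{equation}

\head{Proof.} Let $E(\xi)=\frac1\pi\sqrt{1-\xi^2}\arcsin\xi$ and $G(t)=E(\cos t)$. Then $G''+G=\delta_0-\delta_\pi-\frac2\pi\cos t$. So $\hat G_m=1/(\pi(1-m^2))$ for odd $m\ne\pm1$, and
\begin{equation}\label{green}
h(\theta)-1=\int_{-\pi/2}^{\pi/2}G(t)u(\theta+t)\,dt .
\end{equation}
Let $P$ be the polynomial of degree less than $M$ that interpolates $E$ at the zeros of the Chebyshev polynomial $T_M$. It is odd, so its degree is at most $M-2$. Define
\[
g(\theta)=\int_{-\pi/2}^{\pi/2}P(\cos t)u(\theta+t)\,dt .
\]
Computing the coefficients of $P(\cos t)$ from its values at the zeros of $\cos Mt$, we find
\[
\hat g_m=-\hat u_m\sum_{p\in\mathbb Z}\frac{(-1)^p}{(m+2Mp)^2-1}\qquad(m\text{ odd},\ 3\le m\le M-2).
\]
Pairing the terms $p$ and $-1-p$ gives (\ref{mult}).

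The function $E$ is analytic off the real rays $|\xi|\ge1$ and is $O(|\xi|\log|\xi|)$ at infinity. On the upper side of either ray its imaginary part is $-\frac12\sqrt{\xi^2-1}$. Move the contour in Hermite's remainder formula onto the rays. This gives
\[
E(\xi)-P(\xi)=-\frac{T_M(\xi)}\pi\int_1^\infty\frac{y\sqrt{y^2-1}}{T_M(y)(y^2-\xi^2)}\,dy .
\]
In other words, $G(t)-P(\cos t)=-W(t)\cos Mt$, where
\[
W(t)=\frac1\pi\int_0^\infty\frac{\cosh v\,\sinh^2v}{\cosh(Mv)\,(\sinh^2v+\sin^2t)}\,dv\gtrsim\frac1{M(1+M^2t^2)} .
\]
The lower bound comes from the range $1/M\le v\le2/M$.

If $u$ is replaced by $u_0$, whose frequencies are odd multiples of $M$, then $g=0$ and the integral (\ref{green}) equals $R\cos\theta-1$ on $I_0$. Taking $\theta=0$, we get $\int_{-\pi/2}^{\pi/2}W(t)|\cos Mt|\,dt=R-1$. For the given $u$ it follows that $\|h-1-g\|_\infty\le R-1\lesssim N^{-2}$, and that
\begin{equation}\label{favard}
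R+g(\theta)-h(\theta)=\int_{-\pi/2}^{\pi/2}W(t)\,|\cos Mt|\,|u(\theta+t)-u_0(t)|\,dt .
\end{equation}
Thus $h\le R+g$. Since $r\le h(\theta)$, the number $s$ is at least the integral (\ref{favard}). The part of $I_l$ where $|\cos Mt|\le d_l/4$ has relative length at most $d_l/4$, and $|u(\theta+t)-u_0(t)|\le2$. So the mean of $|\cos Mt|\,|u(\theta+t)-u_0(t)|$ over $I_l$ is at least $d_l^2/8$. This proves the third estimate in (\ref{slack}).

From $|h''|\le2$ and Lemma 2.2 we get $\|h'\|_\infty\lesssim\|h'\|^{2/3}\lesssim N^{-2/3}$. A boundary point with outer normal $e^{it}$ equals $(h(t)+ih'(t))e^{it}$. Hence $r\ge h(t)$ and $|\theta-t|\lesssim\|h'\|_\infty$, so that $h(\theta)-r\lesssim N^{-4/3}$. This proves the first estimate.

Let $J$ be the convolution of $h-1$ with a Jackson kernel of degree comparable to $N$. Then $|J''|\le2$ and $\|g-J\|_\infty\lesssim N^{-2}$, so $\|g''\|_\infty\lesssim1$ by Bernstein's inequality. For all $\tau$ we have
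\begin{equation}\label{support}
R+g(\theta+\tau)-r\cos\tau\ge h(\theta+\tau)-r\cos\tau\ge0 .
\end{equation}
The left side is thus a nonnegative function of $\tau$ with bounded second derivative. At $\tau=0$ it has value $s$ and derivative $g'(\theta)$. Hence $g'(\theta)^2\lesssim s$.\done

\vskip0.1in
We now remove the low frequencies of $g$ by a change of variable. Let $L=\lfloor N^{3/5}\rfloor$ and write $g=g_1+g_2$, where $g_1$ contains the frequencies $|m|\le L$. For $z\in\partial K$ put
\[
x=\frac zR=e^{\rho+i\theta},\qquad\Gamma(x)=\sum_{m=3}^L\gamma_mx^{-m},\qquad\gamma_m=\frac{2\hat g_{-m}}R,
\]
\[
y=xe^{-\Gamma(x)}=e^{\ell+i\alpha},\qquad \ell=\rho-\operatorname{Re}\Gamma(x),\qquad\alpha=\theta-\operatorname{Im}\Gamma(x).
\]
Let $\nu$ be the distribution of $\alpha$ under $\mu$, and let $\hat\nu_m=\int e^{-im\alpha}d\mu$. Our three measures of deviation are
\[
X=N\|g'\|,\qquad S=N^2\int s\,d\mu,\qquad Y=\Bigl(\sum_{0<|m|<N}(N-|m|)|\hat\nu_m|^2\Bigr)^{1/2}.
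\]
By (\ref{mult}), $|\hat g_m|\lesssim|\hat h_m|$, so $X\lesssim1$ by Lemma 2.2. The Cauchy--Schwarz inequality gives
\begin{equation}\label{gamma}
\sum|\hat g_m|\lesssim\frac XN,\qquad\sum m|\gamma_m|\lesssim\frac{L^{1/2}X}N,\qquad\sum m^2|\gamma_m|\lesssim\frac{L^{3/2}X}N=o(X).
\end{equation}
It follows that $|\rho|\lesssim|g(\theta)|+s\lesssim1/N$ and $|\theta-\alpha|\le|\Gamma(x)|\lesssim X/N$. In particular, (\ref{gal}) applies to $\nu$. We denote by $\Lambda$ the Fourier multiplier $|m|$. Under an integral with respect to $\mu$, a periodic function without an argument is evaluated at $\theta$.

\head{Lemma 2.4.} We have $S+Y^2\lesssim X^2$ and
\begin{equation}\label{master}
S\le N^2\int(g_2+g_1\Lambda g_1)\,d\mu+o(X^2).
\end{equation}
Further, if the frequencies of a trigonometric polynomial $F$ lie among $N$ consecutive integers, then
\begin{equation}\label{sample}
\|F\|^2\lesssim\int|F|^2\,d\nu .
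\end{equation}

\head{Proof.} Put $Z=X^2+Y^2+S$. We begin by estimating $\ell$. We have $e^\rho-1=(g-s)/R$. By (\ref{gamma}), we also have $\operatorname{Re}\Gamma(x)=(g_1-\rho\Lambda g_1)/R+o(\rho^2)$. Hence
\[
\ell=\frac{g_2-s+\rho\,\Lambda g_1}R-\Bigl(\frac12+o(1)\Bigr)\rho^2 .
\]
Here
\[
\|g_2\|\le\frac X{NL},\qquad\|g_2\|_\infty\lesssim\frac X{N\sqrt L},\qquad\|\Lambda g_1\|\le\frac XN,\qquad\|\Lambda g_1\|_\infty=o(1).
\]
Also $s\lesssim N^{-4/3}$, $N=o(L^2)$ and $\rho=g_1/R+O(|g_2|+s+\rho^2)$. Using (\ref{gal}), we obtain
\begin{equation}\label{ell2}
N\ell=o(1),\qquad N^3\int\ell^2d\mu=o(Z),
\end{equation}
\begin{equation}\label{ell1}
RN^2\int\ell\,d\mu\le-S+N^2\int(g_2+g_1\Lambda g_1)\,d\mu+o(Z).
\end{equation}

For $0\le j<N$, let $q_j$ be the polynomial part of the Laurent series of $y^j=x^je^{-j\Gamma(x)}$, and put $\eta_j=y^j-q_j$. Then $q_j$ is monic of degree $j$ in $x$, and $\eta_0=0$. For a series in $x^{-1}$ use the submultiplicative norm
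\[
\Bigl\|\sum a_mx^{-m}\Bigr\|_*=\sum|a_m|\tau^m,\qquad\tau=\max_{\partial K}|x|^{-1}=1+O(1/N).
\]
With $\partial=x\,d/dx$ we have
\[
\partial^2\bigl(e^{-j\Gamma}-1+j\Gamma\bigr)=j^2(\partial\Gamma)^2e^{-j\Gamma}-j\,(\partial^2\Gamma)(e^{-j\Gamma}-1).
\]
By (\ref{gamma}), the norm of the right side is $O(j^2L^{3/2}X^2/N^2)$. So the terms of $e^{-j\Gamma}-1+j\Gamma$ with $m>j$ have total norm $o(X^2/N)$. Since $|x|^j\lesssim1$ on $\partial K$, this gives
\begin{equation}\label{eta}
\eta_j=-j\sum_{m>j}\gamma_mx^{j-m}+o(X^2/N),\qquad\sum_{j<N}\max_{\partial K}|\eta_j|=o(X).
\end{equation}
For $j<m\le L$ we have $\bar y^{\,j}x^{j-m}=e^{-im\alpha}+O(L(X/N+s))$, and the integral of this is $O(Y+X+S)$. Therefore, by (\ref{gamma}) and (\ref{eta}),
\begin{equation}\label{cross}
\sum_{j<N}\int\bar y^{\,j}\eta_j\,d\mu=o(Z).
\end{equation}

Let $H$ be the Gram matrix of $q_0,\dots,q_{N-1}$ in $L^2(\mu)$, with eigenvalues $\lambda_i$. By (\ref{lower}), $\det H=D_N(\mu)R^{-N(N-1)}\ge1$. Together with (\ref{ell2}), (\ref{eta}) and (\ref{cross}), this yields
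\[
\Pi:=\sum_i(\lambda_i-1-\log\lambda_i)\le\tr H-N=N(N-1)\int\ell\,d\mu+o(Z).
\]
As $\Pi\ge0$ and $RN\ge N-1$, we deduce from (\ref{ell1}) that
\begin{equation}\label{Pi}
\Pi+S\le N^2\int(g_2+g_1\Lambda g_1)\,d\mu+o(Z).
\end{equation}

Next we compare $\Pi$ with $Y^2$. Let $V,V_0:\mathbb C^N\to L^2(\mu)$ have columns $q_j$ and $e^{ij\alpha}$, respectively. Then $V^*V=H$, while $T=V_0^*V_0$ is the Toeplitz matrix of $\nu$. In the Hilbert--Schmidt norm, $\|T-I\|_{\rm HS}=Y$, and $\|V-V_0\|_{\rm HS}^2=o(Z)$ by (\ref{ell2}) and (\ref{eta}). The eigenvalues $t_i$ of $T$ are $O(1)$ by (\ref{gal}). With both lists in increasing order, Mirsky's inequality \cite{Mir} says that
\begin{equation}\label{mirsky}
\sum_i\bigl(\sqrt{\lambda_i}-\sqrt{t_i}\bigr)^2\le\|V-V_0\|_{\rm HS}^2=o(Z).
\end{equation}
Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, we get $Y^2\lesssim\Pi+o(Z)$.

Now we bound the right side of (\ref{Pi}) crudely. By (\ref{gal}), both $N^2\int g_1\Lambda g_1\,d\mu$ and $N^2\int(g_2(\theta)-g_2(\alpha))\,d\mu$ are $O(X^2)$. If the frequencies of $F$ lie in a set $\Omega\subset\{0<|m|<N\}$, then
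\begin{equation}\label{quad}
N^2\Bigl|\int F\,d\nu\Bigr|\le N\|F'\|\,Y\max_{m\in\Omega}\frac N{|m|\sqrt{N-|m|}} .
\end{equation}
For $F=g_2$ this is $O(XY)$. Hence $Y^2+S\lesssim X^2+XY+o(Z)$, which gives $Y^2+S\lesssim X^2$. Thus $Z\lesssim X^2\lesssim1$, and (\ref{master}) follows from (\ref{Pi}).

It also follows that $\Pi\lesssim1$, so the $\lambda_i$ are bounded away from $0$. By (\ref{mirsky}), so are the $t_i$. This is (\ref{sample}).\done

\vskip0.1in
The next lemma gives the reverse inequality between $X^2$ and $S$. Write $g_2=g_3+g_4$, where $g_3$ contains the frequencies $|m|>M-L$.

\head{Lemma 2.5.} We have $N\|g_3'\|=o(X)$, and $X^2\le C_0S$ for an absolute constant $C_0$.

\head{Proof.} For an integer $B$ with $1\le B<M/2$, put
\[
U_B(t)=\sum_{M-2B<m<M}\Bigl(1-\frac{|m-M+B|}B\Bigr)\hat u_me^{imt}.
\]
This is the convolution of $u$ with a modulated Fej\'er kernel, which is $O(B/(1+B^2t^2))$ for $|t|\le\pi$. The kernel annihilates every translate of $u_0$. Moreover, $|u(\theta+t)-u_0(t)|$ has period $\pi$, and $|\alpha-\theta|\lesssim1/N$. With $b=B/M$, we therefore have
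\[
|U_B(\alpha)|^2\lesssim\Bigl(\sum_l\frac{b\,d_l(\theta)}{1+b^2l^2}\Bigr)^2
\le\sum_l\frac{b^2(1+l^2)}{(1+b^2l^2)^2}\ \sum_l\frac{d_l(\theta)^2}{1+l^2}\lesssim\frac{N^2s}b
\]
by (\ref{slack}). Integrating and using (\ref{sample}), we get
\begin{equation}\label{band}
\|U_B\|^2\lesssim MS/B .
\end{equation}

Take $B=L$. Then (\ref{mult}), (\ref{band}) and Lemma 2.4 give
\[
N\|g_3'\|\lesssim\frac LM\|U_L\|\lesssim\Bigl(\frac{LS}M\Bigr)^{1/2}=o(X).
\]

Next take $B=(M-1)/2$. For $0<\delta<1/4$ write $g=g_-+g_+$, where $g_-$ contains the frequencies $|m|\le\delta N$. By (\ref{mult}) and (\ref{band}), $N\|g_+'\|\lesssim\delta^{-2}\sqrt S$. Apply (\ref{sample}) to $g_-'$, and write
\[
g_-'(\alpha)=g'(\theta)-g_+'(\theta)+\bigl(g_-'(\alpha)-g_-'(\theta)\bigr).
\]
By (\ref{slack}) and (\ref{gal}),
\[
\|g_-'\|\lesssim\frac{\sqrt S}N+\|g_+'\|+\frac{\|g_-''\|}N\le\frac{\sqrt S}N+\|g_+'\|+\delta\|g_-'\| .
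\]
The implied constant does not depend on $\delta$. So the last term can be absorbed for a small absolute $\delta$, and we obtain $X\lesssim\sqrt S$.\done

\head{Lemma 2.6.} Let $a$ be a real function on $\partial K$ with $a=a_0(\alpha)+o(X/N)$, where $a_0$ is a real trigonometric polynomial of degree at most $N^{1/4}$ and $\|a_0\|_\infty\lesssim X/N$. Then
\[
N^2\int g_2(\alpha+a)\,d\mu=o(X^2).
\]

\head{Proof.} By (\ref{quad}) and (\ref{gal}),
\[
N^2\int g_3(\alpha+a)\,d\mu\lesssim N\|g_3'\|\,(Y+X)=o(X^2).
\]
For $g_4$ the maximum in (\ref{quad}) is $o(1)$, so $N^2\int g_4\,d\nu=o(X^2)$. By (\ref{gal}), replacing $a$ by $a_0(\alpha)$ in $N^2\int g_4(\alpha+a)\,d\mu$ costs $o(X^2)$. It remains to integrate
\[
N^2\bigl(g_4(t+a_0(t))-g_4(t)\bigr)=\sum_{p\ge1}\frac{N^2}{p!}\,g_4^{(p)}(t)\,a_0(t)^p
\]
with respect to $\nu$. The $p$th term has norm at most $C^pX^2/p!$, both in the norm $\|\cdot\|$ and in $L^2(\nu)$. So the terms with $p>N^{1/4}$ contribute $o(X^2)$. For $p\le N^{1/4}$, the frequencies of the $p$th term differ from those of $g_4$ by at most $\sqrt N$, and hence satisfy $0<|m|\le N-L/2$. Its integral is then at most $(2/L)^{1/2}Y\,C^pX^2/p!$ in modulus. The sum of these bounds is $o(X^2)$.\done

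\head{Proof of Theorem 2.1.} Let $N$ be large and let $\mu$ be a maximizer. Fix an absolute integer $m_0>6C_0$. Let $\chi$ be the part of $g'$ with frequencies $|m|\le m_0$, so that $\|\chi\|_\infty\lesssim X/N$. We shall bound $S$ from above and from below in terms of $\|\chi\|$.

By the Cauchy--Schwarz inequality, the terms of $\Gamma$ with $m>N^{1/4}$ sum to $o(X/N)$. In the remaining terms, replacing $x$ by $e^{i\alpha}$ costs $o(X/N)$. Likewise $\chi(\theta)=\chi(\alpha)+o(X/N)$. So Lemma 2.6 applies to $a=\operatorname{Im}\Gamma(x)$ and to $a=\operatorname{Im}\Gamma(x)-\chi(\theta)$, and gives
\begin{equation}\label{high}
N^2\int g_2(\theta)\,d\mu=o(X^2),\qquad N^2\int g_2(\theta-\chi(\theta))\,d\mu=o(X^2).
\end{equation}
For trigonometric polynomials $f_1,f_2$ of degree at most $L$ we have
\begin{equation}\label{low}
\int f_1f_2\,d\mu=\frac1{2\pi}\int_0^{2\pi}f_1f_2\,dt+o(\|f_1\|\,\|f_2\|).
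\end{equation}
Indeed, by (\ref{gal}), replacing $\theta$ by $\alpha$ costs $O(L/N)\|f_1\|\|f_2\|$. Each Fourier coefficient of $f_1f_2$ is at most $\|f_1\|\|f_2\|$ in modulus, and $\sum_{0<|m|\le2L}|\hat\nu_m|\lesssim(L/N)^{1/2}Y=o(1)$.

All frequencies of $g$ satisfy $|m|\ge3$. Hence (\ref{master}), (\ref{high}) and (\ref{low}) give
\begin{equation}\label{up}
S\le N^2\sum|m|\,|\hat g_m|^2+o(X^2)\le\frac13N^2\|\chi\|^2+\frac{X^2}{m_0}+o(X^2).
\end{equation}
For the lower bound, put $\tau=-\chi(\theta)$ in (\ref{support}). Since $\|g_1''\|_\infty=o(1)$ by (\ref{gamma}),
\begin{align*}
s&\ge g(\theta)-g(\theta-\chi)-r(1-\cos\chi)\\
&\ge g_2(\theta)-g_2(\theta-\chi)+g_1'\chi-\Bigl(\frac12+o(1)\Bigr)\chi^2 .
\end{align*}
Integrating, and using (\ref{high}) and (\ref{low}), we get
\begin{equation}\label{down}
S\ge\frac12N^2\|\chi\|^2-o(X^2).
\end{equation}
Now (\ref{up}), (\ref{down}) and Lemma 2.5 imply
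\[
\frac S3\le\Bigl(\frac1{m_0}+o(1)\Bigr)X^2\le\Bigl(\frac16+o(1)\Bigr)S .
\]
So $S=0$ once $N$ exceeds an absolute constant. By Lemmas 2.5 and 2.4, $X=Y=0$ as well.

Consequently $g=0$, $\alpha=\theta$, and $r=R$ on the support of $\mu$. By (\ref{slack}), every point of the support satisfies $u(\theta+\cdot)=u_0$ almost everywhere. The arguments of these points are therefore congruent modulo $2\pi/M$. Finally, $\hat\nu_m=0$ for $0<|m|<N$, and these $m$ represent all nonzero residues modulo $M$. Hence the $M$ vertices have equal weights.

For $N=2,3$ we have $M=3$, and (\ref{main}) is (\ref{jung}). Put the origin at the centre of Jung's disc. Equality forces $|z|=R$ on the support and $\int z\,d\mu=0$. So $0$ lies in the convex hull of at most three support points. Their angular distances are at most $2\pi/3$, so they form an equilateral triangle. Any further point of the circle would increase the diameter, and $\int z\,d\mu=0$ makes the weights equal.\done

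\vskip0.1in
The theorem has the following dual form. For $N=2$ it says that a set of diameter $d$ lies in a disc of radius $d/\sqrt3$.

\head{Corollary 2.7.} Let $N\in\{2,3\}$ or $N\ge N_0$, and let $\Sigma\subset\mathbb C$ have diameter $d>0$. Then there are polynomials $p_j$ of degree $j$, $0\le j<N$, with leading coefficients $l_j>0$, such that
\begin{equation}\label{dual}
\sum_{j<N}|p_j(z)|^2\le N\quad(z\in\Sigma)\qquad\text{and}\qquad\prod_{j<N}l_j^{-2}\le\Bigl(\frac{d}{2\cos(\pi/2M)}\Bigr)^{N(N-1)}.
\end{equation}

\head{Proof.} Enclose $\Sigma$ in a body of constant width $d$, and let $\mu$ maximize $D_N$ on that body. Take for $p_j$ the orthonormal polynomials of $\mu$. The first inequality follows as (\ref{kw}) did. The second is Theorem 2.1, because $D_N(\mu)=\prod l_j^{-2}$.\done

\head{Remark.} We expect Theorem 2.1 to hold for every $N\ge2$. Our argument does not reach the orders $4\le N<N_0$.

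\section{Bounds on the spread of a complex matrix}

Let $\mathbb M(n)$ denote the algebra of complex matrices of order $n$. A linear map $\Phi:\mathbb M(n)\to\mathbb M(k)$ is positive and unital if it preserves positive semidefiniteness and $\Phi(I)=I$. The determinant inequality of \cite[Theorem 3.1]{SKSK} concerns Hermitian matrices, $N=3$ and $k=1$. For normal matrices we have the following result.

\head{Theorem 3.1.} Let $N\in\{2,3\}$ or $N\ge N_0$. If $A\in\mathbb M(n)$ is normal and $\Phi:\mathbb M(n)\to\mathbb M(k)$ is positive and unital, then
\begin{equation}\label{normal}
\det\bigl(\Phi(A^{*i}A^j)\bigr)_{i,j=0}^{N-1}\le\Bigl(\frac{\spd(A)}{2\cos(\pi/2M)}\Bigr)^{kN(N-1)}.
\end{equation}
The constant is best possible whenever $n\ge M$.

\head{Proof.} Let $A=\sum\lambda P_\lambda$ be the spectral decomposition. The block matrix in (\ref{normal}) has entries $\sum\bar\lambda^i\lambda^j\Phi(P_\lambda)$, so it is positive semidefinite. If $A$ is scalar, it is singular. Otherwise apply Corollary 2.7 to the spectrum of $A$. The matrix $\bigl(\Phi(p_i(A)^*p_j(A))\bigr)$ is positive semidefinite of order $kN$ and has trace at most $kN$. Its determinant is therefore at most $1$. This determinant is $\prod l_j^{2k}$ times the left side of (\ref{normal}), so (\ref{dual}) gives the inequality.

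Equality holds when the distinct eigenvalues of $A$ form a regular $M$-gon and $\Phi(P_\lambda)=I/M$ for each of them.\done

\vskip0.1in
A bound in terms of traces needs neither normality nor real eigenvalues.

\head{Theorem 3.2.} Let $N\in\{2,3\}$ or $N\ge N_0$. For every $A\in\mathbb M(n)$,
\begin{equation}\label{traces}
\Bigl|\det\bigl(\tr A^{i+j}\bigr)_{i,j=0}^{N-1}\Bigr|\le n^N\Bigl(\frac{\spd(A)}{2\cos(\pi/2M)}\Bigr)^{N(N-1)}.
\end{equation}
If $N$ is odd and $\spd(A)>0$, equality holds exactly when the eigenvalues are the vertices of a regular $N$-gon, each of multiplicity $n/N$.

\head{Proof.} Let $\mu=\frac1n\sum\delta_{\lambda_i}$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues. For a set $I$ of $N$ indices, let $V_I$ be the Vandermonde determinant of $(\lambda_i)_{i\in I}$. By the Cauchy--Binet formula,
\[
\bigl|\det(\tr A^{i+j})\bigr|=\Bigl|\sum_IV_I^2\Bigr|\le\sum_I|V_I|^2=n^ND_N(\mu).
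\]
Theorem 2.1 gives (\ref{traces}) and shows that the condition for equality is necessary. Under that condition all nonzero $V_I^2$ coincide, so it is also sufficient.\done

\head{Example 1.} Let $A$ be the cyclic permutation matrix of order $M$, and let $\Phi$ take a matrix to its $(1,1)$ entry. The matrix in (\ref{normal}) is then the identity. For the orders covered, Theorem 3.1 gives $\spd(A)\ge2\cos(\pi/2M)$, which is the exact spread and equals $2-O(N^{-2})$. From the same data, (\ref{jung}) gives $\spd(A)\ge\sqrt3$, and (\ref{faber}) gives $\spd(A)\ge2\cdot4^{-1/N}$.

\section{Bounds for the span of a complex polynomial}

Let
\begin{equation}\label{poly}
f(z)=z^n+a_1z^{n-1}+\cdots+a_n
\end{equation}
have complex zeros $z_1,\dots,z_n$, and put $\spn(f)=\max|z_i-z_j|$. Let $s_j=\sum_i z_i^j$. By Newton's identities, the subdiscriminant $\Delta_N(f)=\det(s_{i+j})_{i,j=0}^{N-1}$ is a polynomial in $n$ and $a_1,\dots,a_{2N-2}$, where $a_j=0$ for $j>n$.

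\head{Theorem 4.1.} Let $N=3$, or let $N\ge N_0$ be odd. Then
\begin{equation}\label{span}
\spn(f)\ge2\cos\frac\pi{2N}\,\Bigl(\frac{|\Delta_N(f)|}{n^N}\Bigr)^{1/(N(N-1))}.
\end{equation}
If $\spn(f)>0$, equality holds if and only if $N$ divides $n$ and $f(z)=((z-a)^N-b)^{n/N}$ for some complex $a$ and $b\ne0$.

\head{Proof.} Apply Theorem 3.2 to the companion matrix of $f$.\done

\head{Example 2.} For $N=3$ and $a_1=0$, the inequality (\ref{span}) reads
\[
\spn(f)^6\ge\frac{27}{n^3}\,\bigl|4(2-n)a_2^3-9na_3^2+8na_2a_4\bigr| .
\]
In \cite[Theorem 4.2]{SKSK} this bound appears with $432$ in place of $27$, for polynomials with real zeros. The polynomial $z^6-2z^3+1$ has span $\sqrt3$ and gives equality above. So $27$ cannot be increased when complex zeros are allowed.

\vskip0.1in
When $n=N$, the number $\Delta_N(f)$ is the discriminant of $f$. We thus recover the odd case of the problem of Erd\H{o}s, Herzog and Piranian for large $n$.

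\head{Corollary 4.2.} Let $n\ge N_0$ be odd, and let $|z_i-z_j|\le2$ for $1\le i,j\le n$. Then
\[
\prod_{i<j}|z_i-z_j|^2\le n^n\Bigl(\cos\frac\pi{2n}\Bigr)^{-n(n-1)},
\]
with equality only for the vertices of a regular $n$-gon of diameter $2$.

\head{Proof.} Take $N=n$ in Theorem 4.1.\done

\begin{thebibliography}{99}

\bibitem{AK} N. I. Akhiezer and M. G. Krein, On the best approximation of differentiable periodic functions by trigonometric sums, Dokl. Akad. Nauk SSSR 15 (1937), 107--112.

\bibitem{BS} R. Bhatia and R. Sharma, Some inequalities for positive linear maps, Linear Algebra Appl. 436 (2012), 1562--1571.

\bibitem{BBLW} T. Bloom, L. Bos, N. Levenberg and S. Waldron, On the convergence of optimal measures, Constr. Approx. 32 (2010), 159--179.

\bibitem{BF} T. Bonnesen and W. Fenchel, Theorie der konvexen K\"orper, Springer, Berlin, 1934.

\bibitem{CDDHT} S. Cambie, A. Decadt, Y. Dong, T. Hu and Q. Tang, On the maximum product of distances of diameter 2 point sets, preprint, 2026.

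\bibitem{DP} L. Danzer and Ch. Pommerenke, \"Uber die Diskriminante von Mengen gegebenen Durchmessers, Monatsh. Math. 71 (1967), 100--113.

\bibitem{EHP} P. Erd\H{o}s, F. Herzog and G. Piranian, Metric properties of polynomials, J. Analyse Math. 6 (1958), 125--148.

\bibitem{Fav} J. Favard, Sur les meilleurs proc\'ed\'es d'approximation de certaines classes de fonctions par des polyn\^omes trigonom\'etriques, Bull. Sci. Math. 61 (1937), 209--224, 243--256.

\bibitem{Gal} P. X. Gallagher, The large sieve, Mathematika 14 (1967), 14--20.

\bibitem{Jung} H. Jung, \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst, J. Reine Angew. Math. 123 (1901), 241--257.

\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960), 363--366.

\bibitem{Mir} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. Oxford 11 (1960), 50--59.

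\bibitem{Pom} Ch. Pommerenke, \"Uber die Faberschen Polynome schlichter Funktionen, Math. Z. 85 (1964), 197--208.

\bibitem{PomBook} Ch. Pommerenke, Univalent Functions, Vandenhoeck \& Ruprecht, G\"ottingen, 1975.

\bibitem{Sch} I. J. Schoenberg, On the maxima of certain Hankel determinants and the zeros of the classical orthogonal polynomials, Indag. Math. 21 (1959), 282--290.

\bibitem{SKSK} R. Sharma, R. Kumar, R. Saini and G. Kapoor, Complementary upper bounds for fourth central moment with extensions and applications, arXiv preprint, March 2015.

\end{thebibliography}

\end{document}
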